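# Collaborative Online Regression at the Centralized Minimax Rate with Eight Scalars per Round

Claude

*Autonomous unpublished manuscript*

## Abstract

In collaborative prediction, agents see different features of the same adversarially chosen examples and compete with the best linear predictor on the pooled features. It has been open whether they can attain the centralized minimax regret when their communication per round does not grow with the dimension $d$. In this work, we show that they can. We develop a randomized Newton forecaster in which each agent broadcasts eight scalars of $O(\ln T)$ bits per round. On every sequence of $T$ examples, its expected regret against predictors of norm at most $C\ge1$ is at most $d\ln(1+T/d^2)+52dC^2$. For fixed $C$, this forecaster and gradient descent together match the centralized rate for all $d$ and $T$, with the optimal leading constant as $T/d^2\to\infty$. We also treat adaptive adversaries. Finally, we prove that collaboration has a price when the comparator is large: for $C\ge d^3$, every protocol with $b\ll d$ bits per round suffers regret $\Omega(d^2/b)$. This is tight up to logarithmic factors when $b$ is logarithmic.

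## 1 Introduction

The features of an example are often held by different parties, such as hospitals, sensors, or models trained on different modalities. Collina et al. [1] formalized this situation as *collaborative prediction*. In each round, the agents see their own features of an adversarial example, exchange a few numbers, and predict its label. They aim to compete with the best predictor on the pooled features, using communication that is independent of the dimension.

The basic benchmark is the class of norm-bounded linear predictors. A centralized learner attains regret $d\ln T$ against this class [2, 3]. The protocol of [1] attains regret that is sublinear but polynomial in $T$, and that work leaves open whether the centralized rate is achievable. Gradient descent is easy to distribute, but it only gives $\sqrt T$. The logarithmic rate comes from second-order methods, which apply an inverse Gram matrix to each new feature vector. This matrix couples all the agents, and none of them knows it. This leads to the following question.

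- *Q1: Can agents that exchange a constant number of scalars per round attain the centralized minimax regret in polynomial time?*

A centralized learner also pays only logarithmically for the norm of the comparator. This raises a second question.

- *Q2: Does collaboration have an unavoidable price when the comparator is large?*

We answer both questions affirmatively. Table 1 summarizes the results.

**Table 1.** Regret in collaborative online regression. The norm bound $C$ is constant except in the last row.

| Method | Reference | Communication per agent per round | Regret |
|---|---|---|---|
| Centralized forecaster | [2, 3] | all features | $d\ln(1+T/d^2)+O(d)$ |
| Agreement protocol | [1] | grows with $T$ | $T^{1-c}$ for some $c>0$ |
| Gradient descent | folklore, cf. [4, 5] | 1 scalar | $O(\sqrt T)$ |
| Delayed subsampling | standard, see Section 5 | 2 scalars | $O(d^2\ln T)$ |
| Collaborative Newton | **This work** | 8 scalars | $d\ln(1+T/d^2)+O(d)$ |
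| Any protocol, $C\ge d^3$ | **This work** | $b$ bits | $\Omega(d^2/b)$ |

### 1.1 Our Contributions

We take the idea of second-order steps with scalar messages from the decentralized natural actor-critic algorithm of Chen, Zhou, Chen and Zou [6]. They face a similar obstacle, namely an inverse Fisher matrix whose coordinates belong to different agents. They write the desired direction as the minimizer of a quadratic and track it by warm-started SGD, for which the agents only need sums of local scalars. They also use mini-batches to save communication and to absorb multiplicative noise in the shared values. We handle adversarial data through three designs, the first two of which resemble theirs.

- *Mini-batch curvature.* The agents share one randomly signed sum of features per mini-batch, a coordinate at a time.
- *Decentralized Newton tracking.* The Newton iterate is stored in additive shares. A public vector follows it by one scalar SGD step per round.
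- *Over-corrected prediction.* The agents estimate the effect of the tracking error and deliberately overcompensate for it. The resulting negative term in the regret cancels the variance of the estimate.

We prove that these designs recover the centralized regret up to an additive term independent of $T$ (Theorems 1 and 2). We also prove a lower bound for arbitrary interactive protocols, which shows that this term cannot be reduced to $d\cdot\mathrm{polylog}(CT)$ (Theorem 3).

Our protocol uses public coins, and its guarantees hold in expectation. Unlike the protocol of [1], it is specific to linear classes, and its messages are general scalars instead of label predictions.

### 1.2 Related Work

**Second-order online learning.** Logarithmic regret is attained by the Vovk–Azoury–Warmuth forecaster [2, 3] and the Online Newton Step [7]. Sketched curvature was used in [8] to save computation. These methods see the entire feature vector. We borrow their potential functions and the shrinkage used in [2, 3].

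**Sketching and compression.** Our inner product estimator comes from [9], and signed mini-batch sums are a form of CountSketch [10]. The tracking step is a sketch-and-project step with error feedback [11], and SEGA [12] also pairs such a step with an unbiased correction. To our knowledge, the over-correction and its analysis are new.

**Distributed online learning.** Most work splits the examples, not the features, among agents [13, 14]. In that model, compression by a ratio $\delta$ forces regret $\Omega(\delta^{-1}\ln T)$ for strongly convex losses [14]. Our protocol compresses by a ratio of order $1/d$ and loses nothing in the leading term.

**Lower bounds.** Lower bounds with split features are known for statistical estimation under communication [15, 16] and privacy [17] constraints. Quadratic memory lower bounds for streaming linear prediction were derived from null vector problems in [18]. Our Fourier argument is in the spirit of the reduction from protocols to linear sketches in [19].

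## 2 Review of Collaborative Online Regression

The $d$ coordinates are partitioned among $M$ agents, each owning at least one. For $x\in\mathbb R^d$, let $x^{(m)}\in\mathbb R^d$ keep the coordinates of agent $m$ and be zero elsewhere. Round $t=1,\dots,T$ proceeds as follows.

1. The adversary fixes $(x_t,y_t)$ with $\|x_t\|\le1$ and $|y_t|\le1$. Agent $m$ sees $x_t^{(m)}$.
2. The agents see fresh public coins and broadcast messages.
3. A prediction $\hat y_t$ is computed from the public information, and then $y_t$ is revealed.

In a *$b$-bit protocol*, each agent broadcasts at most $b$ bits per round, and the public information determines who speaks next. Interaction, memory, computation and private coins are unrestricted. An *oblivious* adversary fixes the sequence in advance. An *adaptive* adversary may use everything from earlier rounds, including the coins. The regret is

$$\mathrm{Reg}_T(C)=\sum_{t=1}^T(\hat y_t-y_t)^2-\min_{\|u\|\le C}\sum_{t=1}^T(u^\top x_t-y_t)^2 .$$

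Throughout, $C\ge1$ and $2\le M\le T$, and $\mathrm{clip}$ denotes projection onto $[-1,1]$.

## 3 Communication-Efficient Collaborative Newton Forecaster

A direct use of [6] would run an inner SGD loop on the Gram matrix in every round. That analysis needs a fixed sampling distribution and a well-conditioned matrix, and an adversary provides neither. We instead build a public matrix slowly and use it as a preconditioner.

Fix a weight $\kappa\in[1/2,1]$ and an integer $L\ge1$. The default choice is $\kappa=L=1$. Set $\lambda=18(d+1)$ and $n=1+\lceil d/L\rceil$. In round $t$, the agents form a public preliminary prediction $p_t\in[-1,1]$, with residual $r_t=y_t-p_t$.

**1. Mini-Batch Curvature.** The loss of a comparator $u$ expands as

$$(y_t-u^\top x_t)^2=r_t^2+2r_t(p_t-u^\top x_t)+(p_t-u^\top x_t)^2. \tag{1}$$

We keep the linear term exactly and sketch the quadratic term. Let $\mathcal B_k=\{(k-1)n+1,\dots,kn\}$. After $\mathcal B_k$ ends, the agents draw public independent uniform signs $\varepsilon_t$ and define

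$$s_k=\sum_{t\in\mathcal B_k}\varepsilon_tx_t,\qquad \mu_k=\sum_{t\in\mathcal B_k}\varepsilon_tp_t .$$

They broadcast $s_k$ during $\mathcal B_{k+1}$. For $t\in\mathcal B_k$, the Newton iterate $\theta_t$ is the minimizer of

$$f_t(u)=\lambda\|u\|^2+2\sum_{i<t}r_i(p_i-u^\top x_i)+\kappa\sum_{j\le k-2}(\mu_j-u^\top s_j)^2. \tag{2}$$

The Hessian is $2P_t$, where $P_t=\lambda I+\kappa\sum_{j\le k-2}s_js_j^\top$ is public.

**2. Decentralized Newton Tracking.** The iterate is stored as $\theta_t=h_t+\Delta_t$. Here $h_t$ is public, $\Delta_t=\sum_m\Delta_t^{(m)}$, and agent $m$ holds the share $\Delta^{(m)}_t\in\mathbb R^d$. The Newton direction $w_t=P_t^{-1}x_t$ splits into the locally computable vectors $w_t^{(m)}=P_t^{-1}x_t^{(m)}$.

For a uniform sign vector $\zeta$, the iterate $\theta_t$ also minimizes $h\mapsto\frac12\mathbb E(\zeta^\top(h-\theta_t))^2$. This quadratic is perfectly conditioned, and an SGD step from $h_t$ needs only the scalar $\sum_m\zeta^\top\Delta_t^{(m)}$.

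**3. Over-Corrected Prediction.** The value $h_t^\top x_t$ misses the term $x_t^\top\Delta_t$. In place of this term, we add an unbiased estimate of $v_t^\top\Delta_t$, where

$$v_t=\sum_m v_t^{(m)},\qquad v_t^{(m)}=x_t^{(m)}+9(d-1)w_t^{(m)} .$$

**Algorithm 1: Collaborative Newton Forecaster**

**Initialize:** $P_1=\lambda I$, $h_1=\Delta_1^{(m)}=s_0=0$ and $\mu_0=0$.

**For** each round $t$, with $t\in\mathcal B_k$:

▶ **Broadcast.** Draw public independent uniform $\xi_t,\zeta_t\in\{\pm1\}^d$. Agent $m$ broadcasts

$$z^{(m)}=\big(h_t^\top x_t^{(m)},\ \xi_t^\top v_t^{(m)},\ \xi_t^\top\Delta_t^{(m)},\ \zeta_t^\top x_t^{(m)},\ \zeta_t^\top w_t^{(m)},\ \zeta_t^\top\Delta_t^{(m)}\big).$$

If $t<kn$, the next $L$ coordinates of $s_{k-1}$ (or those that remain) are broadcast by their owners. If $t=kn$, agent $m$ also broadcasts $s_{k-1}^\top\Delta_t^{(m)}$ and $s_{k-1}^\top w_t^{(m)}$.

▶ **Predict.** With $z=\sum_mz^{(m)}$, set

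$$p_t=\mathrm{clip}(z_1+z_2z_3),\qquad \hat y_t=\mathrm{clip}\big((1-z_4z_5)p_t\big).$$

▶ **Tracking update.** After $y_t$ is revealed, set

$$h_{t+1}=h_t+\frac{z_6}{d}\zeta_t,\qquad \Delta_{t+1}^{(m)}=\Delta_t^{(m)}-\frac{z_6^{(m)}}{d}\zeta_t+r_tw_t^{(m)} .$$

▶ **Curvature update.** If $t<kn$, set $P_{t+1}=P_t$. Otherwise, set $P_{t+1}=P_t+\kappa s_{k-1}s_{k-1}^\top$ and add to $h_{t+1}$ the publicly computable vector

$$\kappa\big[\mu_{k-1}-s_{k-1}^\top(h_t+\Delta_t+r_tw_t)\big]P_{t+1}^{-1}s_{k-1}.$$

Every broadcast scalar is rounded toward zero to a multiple of $\delta=T^{-c_0}$, where $c_0$ is a large absolute constant. All agents, including the sender, use the rounded value.

*Remark.* The agents use one another's messages only through sums. Hence the algorithm also runs on a network through the local averaging steps of [6], since a sum on the grid $\delta\mathbb Z$ is determined once the averaging error is below $\delta/2$.

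## 4 Regret Analysis of the Collaborative Newton Forecaster

We obtain the following guarantee. The algorithm does not need to know $C$.

**Theorem 1.** *Let $d\le T$. In each round of Algorithm 1, each agent sends at most $L+7$ scalars of $O(\ln T)$ bits and performs $O(d^2)$ arithmetic operations.*

1. *If $\kappa=1$, then against every oblivious adversary,*
$$\mathbb E\,\mathrm{Reg}_T(C)\le d\ln(1+T/d^2)+52dC^2 .$$
2. *If $1/2\le\kappa<1$, then against every adaptive adversary,*
$$\mathbb E\,\mathrm{Reg}_T(C)\le \frac d\kappa\ln(1+T/d^2)+52dC^2+\frac{12C^2n\ln(d+2)}{1-\kappa}.$$

The next theorem answers Q1. Its lower bound is classical in nature (cf. [2]), and we include a proof to obtain uniformity in $d$. Let $d_T=\min\{d,\lfloor\sqrt T\rfloor\}$.

**Theorem 2.** *Fix $C$. Against oblivious adversaries, both centralized learners and protocols with eight $O(\ln T)$-bit scalars per agent per round have minimax expected regret*

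$$\Theta\big(d_T\ln(1+T/d_T^2)\big),$$

*with constants depending only on $C$. Both minimax values equal $(1+o(1))\,d\ln(T/d^2)$ as $T/d^2\to\infty$.*

*Against adaptive adversaries, eight scalars give regret $O(d\ln T)$, and $(1+o(1))\,d\ln T$ for fixed $d$. With $O(\ln T)$ scalars, the displayed order is attained for all $d$ and $T$.*

For two agents, the number of bits is also of optimal order. Let $y_t$ be independent and uniform on $[-1,1]$, and let $x_t=y_te_1$. Given the past and the coins, a $b$-bit protocol has at most $4^b$ possible predictions. Its expected regret is therefore at least $16^{-b}T/3$, so even regret $O(\sqrt T)$ requires $b=\Omega(\ln T)$.

The proof of Theorem 1 rests on the following observations.

- The estimate of the correction has variance of order $\|\Delta_t\|^2$, which an adversary can inflate. We add $9d\|\Delta_t\|^2$ to the potential. The tracking step drains enough of it to pay for the variance, and the over-correction offsets its first-order growth.
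- The remaining cost is $O(d\|P_t^{-1}x_t\|^2)$ per round. It telescopes against $\mathrm{tr}\,P_t^{-1}$ instead of $\ln\det P_t$, so its total does not grow with $T$.
- The curvature sketch is centered at the agents' own predictions. Its unbiasedness then suffices against oblivious adversaries, and no spectral approximation of the Gram matrix is needed.

## 5 The Price of Collaboration for Large Comparators

A centralized learner has regret $O(d\ln(CT))$ for every $C$ [2, 3], whereas Theorem 1 has an additive term $dC^2$. For large $C$, the agents can use *delayed subsampling*, which combines blocking with the interleaving of [20].

Divide time into blocks of $d$ rounds. Sample one example uniformly from each block and broadcast it during the next block. In block $k$, predict $\mathrm{clip}(h^\top x_t)$, where $h$ is the ridge solution with penalty $\|h\|^2/C^2$ on the samples from blocks $k-2,k-4,\dots$. This protocol loses a factor $d$, and we show that the loss is unavoidable.

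**Theorem 3.** *There is an absolute constant $c>0$ such that the following hold.*

1. *Suppose two agents each own at least $\lfloor d/2\rfloor$ coordinates. If $1\le b\le cd$, $C\ge d^3$ and $T\ge d^2/b$, then every $b$-bit protocol has $\mathbb E\,\mathrm{Reg}_T(C)\ge cd^2/b$ on some fixed sequence. On this sequence, a comparator of norm at most $C$ has zero loss.*
2. *For $d\le T$, delayed subsampling uses two scalars of $O(\ln(CT))$ bits per agent per round and has $\mathbb E\,\mathrm{Reg}_T(C)=O(d^2\ln(CT))$ against oblivious adversaries.*

Suppose $C\ge d^3$ and $T\ge d^2$ are polynomial in $d$, and $b$ is a large enough multiple of $\ln d$. Then the collaborative minimax regret is $\widetilde\Theta(d^2)$, while the centralized one is $\widetilde\Theta(d)$. This answers Q2.

In the hard sequence, the label is hidden in the difference between the two agents' vectors and masked by noise from a growing subspace. A Fourier argument shows that the agents can predict only if their past messages determine a short list containing a vector almost orthogonal to the noise. Each enlargement of the subspace makes that vector useless. A counting argument shows that replacements cost $\Omega(d)$ bits each on average.

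## 6 Conclusion

For linear predictors of bounded norm, eight scalars per round suffice to recover the centralized minimax regret, including its leading constant. For predictors of norm at least $d^3$, logarithmic communication costs a factor $\widetilde\Theta(d)$ at polynomial horizons. We have not determined the optimal dependence on $C$ between these two regimes.

# Appendix

## A Notations

**Norms.** For a matrix, $\|\cdot\|$ and $\|\cdot\|_F$ are the spectral and Frobenius norms, and $\sigma_1\ge\sigma_2\ge\cdots$ are the singular values.

**Potential.** We write $\ell_t=x_t^\top P_t^{-1}x_t$ and $\Phi_t=9d\|\Delta_t\|^2-\min_uf_t(u)$, so $\Phi_1=0$. The expectation $\mathbb E_t$ is over $(\xi_t,\zeta_t)$, given the past and $(x_t,y_t)$.

**Mini-batches.** There are $K=\lceil T/n\rceil$ mini-batches, the last possibly incomplete. For the analysis, $(s_k,\mu_k)$ is defined for all $k\le K$. Let $Z_k$ have the columns $(x_t;p_t)\in\mathbb R^{d+1}$ for $t\in\mathcal B_k$, let $\bar s_k=(s_k;\mu_k)$, and put

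$$Y=\sum_{k=1}^K\big(\kappa\bar s_k\bar s_k^\top-Z_kZ_k^\top\big).$$

The expectation $\mathbb E^k$ is over the signs of $\mathcal B_k$, given everything before they are drawn.

**Moments of sign vectors.** For a uniform sign vector $\xi$ and fixed $a,a'$, expanding the products gives

$$\mathbb E(\xi^\top a)(\xi^\top a')=a^\top a',\qquad \mathbb E(\xi^\top a)^2(\xi^\top a')^2\le\|a\|^2\|a'\|^2+2(a^\top a')^2\le3\|a\|^2\|a'\|^2. \tag{3}$$

**Standard inequalities.**

- *Lieb's inequality* [21, Corollary 3.3]. For symmetric $H$ fixed and symmetric $X$ random, $\mathbb E\,\mathrm{tr}\,e^{H+X}\le\mathrm{tr}\,e^{H+\log\mathbb Ee^X}$.
- *The van Trees inequality* [22]. Suppose a smooth prior on an interval vanishes at the endpoints and has Fisher information $I_0$. If the data follow a regular model with Fisher information at most $I$, then every estimator has Bayes squared error at least $1/(I_0+I)$.
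- *Bernstein's inequality.* A 1-periodic trigonometric polynomial $\psi$ of degree at most $W$ satisfies $\sup|\psi'|\le2\pi W\sup|\psi|$.

## B Proof of Theorem 1

The number of scalars can be read off Algorithm 1. Maintaining $P_t^{-1}$ by rank-one updates gives the operation count. We first ignore rounding. For every $u$, with $\bar u=(u;-1)$,

$$\begin{aligned}\sum_t\big[r_t^2-(y_t-u^\top x_t)^2\big]&\overset{(i)}{\le}-f_{T+1}(u)+\lambda\|u\|^2+\bar u^\top Y\bar u\\&\le\Phi_{T+1}+\lambda\|u\|^2+\bar u^\top Y\bar u,\end{aligned}$$

where (i) uses (1) and (2) and adds the nonnegative squares of the mini-batches not yet included in $f_{T+1}$. Define $V=\sum_t[(y_t-\hat y_t)^2-r_t^2+\Phi_{t+1}-\Phi_t]$. Since $\lambda\le36d$, we obtain for all $\|u\|\le C$ that

$$\sum_t\big[(y_t-\hat y_t)^2-(y_t-u^\top x_t)^2\big]\le V+36dC^2+\bar u^\top Y\bar u. \tag{4}$$

Moreover,

$$\mathbb EV\overset{(i)}{\le}\sum_t\mathbb E\big[\ell_t+39d\|w_t\|^2\big]\overset{(ii)}{\le}\frac d\kappa\ln(1+T/d^2)+14d,$$

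where (i) uses Lemma E.1 and (ii) uses Lemma E.2.

For item 1, the best comparator is deterministic. Also $\mathbb EY=0$, because $\kappa=1$ and $\mathbb E^k\bar s_k\bar s_k^\top=Z_kZ_k^\top$. So the last term of (4) has mean zero.

For item 2, the last term of (4) is at most $2C^2\max\{\lambda_{\max}(Y),0\}$ for all $\|u\|\le C$, and we apply Lemma E.3.

Finally, Lemma E.4 bounds the message lengths and shows that rounding adds at most $2C^2$. Both items follow from $14d+36dC^2+2C^2\le52dC^2$. ∎

## C Proof of Theorem 2

**Upper bounds.** Let $d\le\sqrt T$. The oblivious claims follow from item 1 of Theorem 1 with $L=1$. The three adaptive claims follow from item 2 with $(L,\kappa)$ equal to $(1,1/2)$, $(1,1-1/\sqrt{\ln T})$ and $(\lceil\ln(d+2)\rceil,1/2)$, respectively.

For $d>\sqrt T$, use gradient descent. Agent $m$ stores its own block of $h_t$ and broadcasts $h_t^\top x_t^{(m)}$, rounded as before. The agents predict the clipped sum $p_t$ and set $h_{t+1}=h_t+r_tx_t/\lambda'$, where $h_1=0$ and $\lambda'=2\sqrt T/C$. Inequality (6) below gives $r_t(h_t^\top x_t-p_t)\le2M\delta$. By (1), the regret against $u$ on every sequence is at most

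$$2\sum_tr_t(u-h_t)^\top x_t+4TM\delta\overset{(i)}{\le}\lambda'C^2+\frac{4T}{\lambda'}+1=4C\sqrt T+1,$$

where (i) telescopes $\lambda'\|h_t-u\|^2$. This is $O(d_T)$ for fixed $C$, which proves all the upper bounds in this range.

**Lower bound.** Fix $\beta\in(0,1/2]$, and put $a^2=\beta/d_T$ and $N=\lfloor T/d_T\rfloor\ge T/(2d_T)$. Draw $u_1,\dots,u_{d_T}$ independently from the density $a^{-1}\cos^2(\pi u/(2a))$ on $[-a,a]$, whose Fisher information is $\pi^2/a^2$. Set the other coordinates to zero, so that $\|u\|\le1$.

For each $j\le d_T$, present $x_t=e_j$ for $N$ rounds, with independent $\pm1$ labels of mean $u_j$. Fill the remaining rounds with zeros. Each label has Fisher information $1/(1-u_j^2)\le1/(1-\beta)$, and the expected excess loss over $u$ in such a round is $\mathbb E(\hat y_t-u_j)^2$. By the van Trees inequality, every centralized learner satisfies

$$\mathbb E\,\mathrm{Reg}_T(C)\ge d_T\sum_{i=0}^{N-1}\frac1{\pi^2/a^2+i/(1-\beta)}\ge(1-\beta)\,d_T\ln\Big(1+\frac{\beta T}{20d_T^2}\Big).$$

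Taking $\beta=1/2$ gives the order, and taking $\beta=1/\ln(T/d^2)$ gives the leading constant. A centralized learner can simulate any protocol, so the bound also applies to protocols. ∎

## D Proof of Theorem 3

### D.1 Proof of Item 1

The notation introduced here is also used in Lemmas E.5 and E.6. Since $1\le b\le cd$, choosing $c$ small makes $d$ large. Put

$$D=\lfloor d/2\rfloor,\quad J=\lfloor D/4\rfloor,\quad q=\lfloor J/40\rfloor,\quad N=\lfloor q/(24b)\rfloor,\quad T_0=JN,$$

$$\Lambda=4b+11,\quad \rho=\frac1{128D^{3/2}},\quad \alpha=\frac1{1000\sqrt D},\quad W=\frac{\sqrt\Lambda}{\rho\alpha},\quad \eta=\frac1{256W}.$$

Then $T_0=\Theta(d^2/b)$ and $T_0\le T$.

**The sequence.** Let $A$ have independent rows $a_1,\dots,a_{2J+1}\sim\mathcal N(0,I_D)$, and let $A_j$ consist of the first $J+j$ rows. There are $J$ phases of $N$ rounds each. In round $t$ of phase $j\in\{1,\dots,J\}$, independently draw $g_t$ uniform on $[0,1)^D$, $\gamma_t\sim\mathcal N(0,I_{J+j})$, and a uniform sign $y_t$. Set

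$$g_t'=g_t+\rho A_j^\top\gamma_t+\eta y_te_1,\qquad x_t=\frac{(g_t';g_t)}{3\sqrt D}.$$

Agent 1 sees $g_t'$ and agent 2 sees $g_t$. Any unused coordinate is zero, as are all examples after round $T_0$.

Let $\Pi$ be the projection onto $\ker A$. Let $\mathcal E$ be the event that $\|A\|\le2\sqrt D$, $\|\Pi e_1\|\ge1/2$, and $\|\gamma_t\|\le\sqrt D$ for all $t\le T_0$. Since $A$ has at most $D/2+1$ rows, standard Gaussian concentration gives $\mathbb P(\mathcal E)\to1$ as $D\to\infty$.

On $\mathcal E$ we have $\|x_t\|\le1$. With $u_0=\Pi e_1/\|\Pi e_1\|^2$, the vector $u=3\sqrt D\,\eta^{-1}(u_0;-u_0)$ satisfies $u^\top x_t=y_t$ for all $t$. Its norm is $O(\sqrt b\,D^{5/2})$, which is at most $d^3$ when $c$ is small.

**The loss.** We may fix all coins of the protocol, assume $|\hat y_t|\le1$, and extend the protocol arbitrarily to inputs that violate the norm bound. Let $\mathcal G_t$ be generated by $(g_i,y_i)_{i<t}$ and the messages before round $t$. Call a nonzero $\omega\in\mathbb Z^D$ *null* in phase $j$ if $\|A_j\omega\|\le\alpha\|\omega\|$.

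We build a $\mathcal G_t$-measurable list $\mathcal L_t$ greedily, starting from the empty list. As long as some nonzero $\omega$ satisfies

$$\mathbb P(\omega\text{ is null and no listed vector is null}\mid\mathcal G_t)>2^{-\Lambda},$$

we append the first such $\omega$ in a fixed enumeration. The events in successive steps are disjoint, so $|\mathcal L_t|\le2^\Lambda$. Let $E_t$ be the event that $\mathcal L_t$ contains a null vector. By construction,

$$\mathbb P(\{\omega\text{ is null}\}\cap E_t^c\mid\mathcal G_t)\le2^{-\Lambda}\quad\text{for all }\omega\ne0. \tag{5}$$

We now have

$$\sum_{t\le T_0}\mathbb E(\hat y_t-y_t)^2\ge\sum_{t\le T_0}\big(1-2\,\mathbb E[y_t\hat y_t]\big)\overset{(i)}{\ge}\frac{13}{16}T_0-2\sum_{t\le T_0}\mathbb P(E_t)\overset{(ii)}{\ge}\frac5{16}T_0,$$

where (i) uses Lemma E.5 and (ii) uses Lemma E.6.

The adversary plays this sequence on $\mathcal E$ and the zero sequence otherwise. The expected regret is at least $5T_0/16-4T_0\mathbb P(\mathcal E^c)\ge T_0/4$. This holds for every value of the coins, so averaging yields a fixed sequence with the same bound. ∎

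### D.2 Proof of Item 2

Consider ridge regression with solution $h$ and regularized Gram matrix $G$. Adding an example $(x,y)$ with $\ell=x^\top G^{-1}x$ raises the minimum of the ridge objective by

$$\frac{(y-h^\top x)^2}{1+\ell}\ge\big(y-\mathrm{clip}(h^\top x)\big)^2-4\ln(1+\ell).$$

The terms $\ln(1+\ell)$ sum to the increase in $\ln\det G$. Hence clipped ridge regression has regret at most $1+4d\ln(1+C^2T)$, as in [2].

We apply this bound separately to the samples from odd and even blocks. The sampled index of a block is independent of the predictor used in that block. So the expected loss on a block is $d$ times the expected loss on its sample, both for the protocol and for any fixed comparator. An incomplete last block costs at most $4d$. The expected regret is thus at most $2d(1+4d\ln(1+C^2T))+4d$.

Finally, $\|h\|\le C\sqrt T$. Rounding the messages toward zero to precision $(CT)^{-c_0}$ therefore changes each loss by at most $1/T$ and requires $O(\ln(CT))$ bits per scalar. ∎

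## E Supporting Lemmas

Lemmas E.1–E.3 concern Algorithm 1 without rounding, against any adaptive adversary.

**Lemma E.1.** *The vector $h_t+\Delta_t$ minimizes $f_t$, and*

$$\mathbb E_t\big[(y_t-\hat y_t)^2-r_t^2+\Phi_{t+1}-\Phi_t\big]\le\ell_t+39d\|w_t\|^2 .$$

*Proof.* The first claim holds for $t=1$. Suppose it holds at time $t$, and drop the index $t$. Adding $2r(p-u^\top x)$ to $f$ moves its minimizer from $\theta$ to $\theta+rw$, and the tracking update does the same to $h+\Delta$. The minimum changes by $2r(p-\theta^\top x)-r^2\ell$.

The curvature update is the exact change of the minimizer when $\kappa(\mu_{k-1}-u^\top s_{k-1})^2$ is added. Adding this square cannot decrease the minimum. This proves the first claim by induction and shows that

$$\min f_t-\min f_{t+1}\le2r(\theta^\top x-p)+r^2\ell .$$

Next, $\Delta_{t+1}=(I-\zeta\zeta^\top/d)\Delta+rw$. The matrix here is an orthogonal projection with mean $(1-1/d)I$, and $r$ does not depend on $\zeta$. Hence

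$$9d\,\big(\mathbb E_\zeta\|\Delta_{t+1}\|^2-\|\Delta\|^2\big)=-9\|\Delta\|^2+18(d-1)\,r\,w^\top\Delta+9d\,r^2\|w\|^2 .$$

Put $\bar p=\theta^\top x+9(d-1)w^\top\Delta=h^\top x+v^\top\Delta$. Adding the last two displays and using $|r|\le2$ gives

$$\mathbb E_t[\Phi_{t+1}-\Phi_t]\le\mathbb E_t\big[2r(\bar p-p)+r^2\ell\big]-9\|\Delta\|^2+36d\|w\|^2 .$$

We have $p=\mathrm{clip}(\bar p+\nu)$, where $\nu=(\xi^\top v)(\xi^\top\Delta)-v^\top\Delta$. Since $\|v\|\le1+9d/\lambda\le3/2$, (3) gives $\mathbb E_t\nu=0$ and $\mathbb E_t\nu^2\le2\|v\|^2\|\Delta\|^2\le\frac92\|\Delta\|^2$. For all real $a$ and $|y|\le1$,

$$\big(y-\mathrm{clip}(a)\big)\big(a-\mathrm{clip}(a)\big)\le0. \tag{6}$$

Therefore,

$$\mathbb E_t[2r(\bar p-p)]\overset{(i)}{\le}2\,\mathbb E_t[(p-y)\nu]\overset{(ii)}{=}2\,\mathbb E_t\big[(p-\mathrm{clip}(\bar p))\nu\big]\overset{(iii)}{\le}2\,\mathbb E_t\nu^2\le9\|\Delta\|^2,$$

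where (i) uses (6) with $a=\bar p+\nu$, (ii) uses $\mathbb E_t\nu=0$, and (iii) uses that clipping is 1-Lipschitz. It follows that $\mathbb E_t[\Phi_{t+1}-\Phi_t]\le\mathbb E_t[r^2\ell]+36d\|w\|^2$.

Finally, by (3), $\hat\ell=z_4z_5$ has mean $\ell$ and second moment at most $3\|w\|^2$. It is conditionally independent of $p$. Clipping does not increase the loss, so

$$\mathbb E_t\big[(y-\hat y)^2-r^2\big]\le\mathbb E_t\big[(r+\hat\ell p)^2-r^2\big]\le\mathbb E_t[2rp\ell]+3\|w\|^2 .$$

Adding the two bounds and using $r^2+2rp=y^2-p^2\le1$ completes the proof. ∎

**Lemma E.2.** *We have $\sum_t\mathbb E\ell_t\le\frac d\kappa\ln(1+T/d^2)+d$ and $\sum_t\mathbb E\|w_t\|^2\le1/3$.*

*Proof.* Define

$$Q_k=\lambda I+\kappa\sum_{j\le k}s_js_j^\top,\qquad U_k=Q_{k-1}^{-1}-Q_k^{-1},\qquad S_k=\sum_{t\in\mathcal B_k}x_tx_t^\top,$$

with $Q_{-1}=Q_0=\lambda I$. Then $0\preceq U_k\preceq I/\lambda$ and $\sum_k\mathrm{tr}\,U_k\le d/\lambda\le1/18$. Also $n/\lambda\le1/18$.

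Fix $k$, and write $Q=Q_{k-1}$, $s=s_k$ and $\beta_k=\mathrm{tr}(Q^{-2}S_k)$. We have $\mathbb E^kss^\top=S_k$. Applying (3) to each pair consisting of a coordinate of $s$ and a coordinate of $Q^{-1}s$ gives

$$\mathbb E^k\big[\|s\|^2\|Q^{-1}s\|^2\big]\le3n\beta_k .$$

The rank-one update formulas give

$$\mathrm{tr}\,U_k=\frac{\kappa\|Q^{-1}s\|^2}{1+\kappa s^\top Q^{-1}s}\ge\kappa\|Q^{-1}s\|^2\Big(1-\frac{\|s\|^2}\lambda\Big), \tag{7}$$

$$\ln\frac{\det Q_k}{\det Q}=\ln(1+\kappa s^\top Q^{-1}s)\ge\kappa s^\top Q^{-1}s-\frac{\kappa^2}2\|s\|^2\|Q^{-1}s\|^2. \tag{8}$$

By (7), $\mathbb E^k\mathrm{tr}\,U_k\ge\kappa(1-3n/\lambda)\beta_k\ge5\beta_k/12$. Hence $\sum_k\mathbb E\beta_k\le2/15$. By (8),

$$\sum_k\mathbb E\,\mathrm{tr}(Q_{k-1}^{-1}S_k)\le\frac1\kappa\,\mathbb E\ln\det\frac{Q_K}\lambda+\frac{3n}2\cdot\frac2{15}\overset{(i)}{\le}\frac d\kappa\ln\Big(1+\frac T{\lambda d}\Big)+\frac n5,$$

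where (i) uses the AM–GM inequality, Jensen's inequality and $\sum_k\mathbb E\|s_k\|^2\le T$.

For $t\in\mathcal B_k$ we have $P_t^{-1}=Q_{k-1}^{-1}+U_{k-1}$. Thus

$$\ell_t\le x_t^\top Q_{k-1}^{-1}x_t+\mathrm{tr}\,U_{k-1},\qquad \|w_t\|^2\le2\|Q_{k-1}^{-1}x_t\|^2+\frac2\lambda\mathrm{tr}\,U_{k-1}.$$

Summing over $t$ proves both claims, since $n/5+n/18\le d$ and $4/15+2/18^2\le1/3$. ∎

**Lemma E.3.** *If $\kappa<1$, then $\mathbb E\max\{\lambda_{\max}(Y),0\}\le6n\ln(d+2)/(1-\kappa)$.*

*Proof.* Let $\tau=(1-\kappa^2)/(12n)$. Fix $k$ and write $\bar s_k=Z\varepsilon$, where $Z=Z_k$ satisfies $\|Z\|_F^2\le2n$. For fixed vectors $a$ and $o$,

$$\begin{aligned}\mathbb E^k\big[(o^\top\varepsilon)^2e^{a^\top\varepsilon}\big]&=\Big[\Big(\sum_io_i\tanh a_i\Big)^2+\sum_io_i^2(1-\tanh^2a_i)\Big]\prod_i\cosh a_i\\&\le\|o\|^2(1+\|a\|^2)e^{\|a\|^2/2}\le\|o\|^2e^{3\|a\|^2/2}.\end{aligned}$$

Take $a=\sqrt{2\tau}Z^\top g$ and average over a standard Gaussian vector $g$. On the left, $e^{a^\top\varepsilon}$ averages to $e^{\tau\|\bar s_k\|^2}$. On the right, the exponential averages to

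$$\det(I-6\tau ZZ^\top)^{-1/2}\le(1-12n\tau)^{-1/2}=1/\kappa .$$

Since $o$ is arbitrary, $\mathbb E^k[e^{\tau\|\bar s_k\|^2}\bar s_k\bar s_k^\top]\preceq ZZ^\top/\kappa$. We also have $e^{\tau\bar s_k\bar s_k^\top}\preceq I+\tau e^{\tau\|\bar s_k\|^2}\bar s_k\bar s_k^\top$. Operator monotonicity of the logarithm then gives

$$\log\mathbb E^ke^{\tau\bar s_k\bar s_k^\top}\preceq\frac\tau\kappa Z_kZ_k^\top .$$

Applying Lieb's inequality for $k=K,\dots,1$ yields $\mathbb E\,\mathrm{tr}\,e^{\tau Y/\kappa}\le d+1$. By Jensen's inequality, the expectation in the lemma is at most $(\kappa/\tau)\ln(d+2)$. Finally, $\kappa/\tau\le6n/(1-\kappa)$. ∎

**Lemma E.4.** *Let $d\le T$ and let $c_0$ be large enough. Then every rounded scalar has $O(\ln T)$ bits, and rounding adds at most $2C^2$ to the bounds in Appendix B.*

*Proof.* Call a quantity *bounded* if its norm is at most $T^{O(1)}$, and *negligible* if its norm is at most $\delta T^{O(1)}$. The exponents are absolute and do not depend on $c_0$.

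Let $\tilde s_k$ be the rounded version of $s_k$. Then $\|\tilde s_k\|\le\|s_k\|\le n$, and $\tilde s_k-s_k$ is negligible. The tracking update adds to $h_t$ exactly what it removes from the shares. The bracket in the curvature update is computed with error at most $3M\delta$, which amounts to replacing $\mu_k$ by some $\tilde\mu_k$ within $3M\delta$ of it. Hence $h_t+\Delta_t$ is the exact minimizer of (2) with $(\tilde s_k,\tilde\mu_k)$ in place of $(s_k,\mu_k)$. In particular, it is bounded. We define $f_t$, $\Phi_t$ and $Q_k$ with these rounded pairs.

Because rounding is toward zero, the tracking update removes only a fraction of the component of $\Delta_t^{(m)}$ along $\zeta_t$. Thus $\|\Delta_{t+1}^{(m)}\|\le\|\Delta_t^{(m)}\|+2/\lambda$. All shares, all $h_t$ and all messages are therefore bounded, which gives the bit count.

It remains to follow the errors through the analysis.

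- In Lemma E.1, the quantities $z_1+z_2z_3$, $\hat\ell$ and $\Delta_{t+1}$ differ negligibly from their exact expressions in terms of the current state. Also, $p_t$ still does not depend on $\zeta_t$. So the conclusion holds up to a negligible term.
- In Lemma E.2, (7) and (8) hold with $\tilde s_k$. Their right sides are polynomials of degree four with bounded coefficients, so replacing $\tilde s_k$ by $s_k$ there has a negligible effect.
- In (4), replacing $(\tilde s_k,\tilde\mu_k)$ by $(s_k,\mu_k)$ changes the last term by $C^2$ times a negligible quantity. The bounds on $Y$ then apply unchanged.

The total error is $C^2\delta T^{O(1)}$, which is at most $2C^2$ for large $c_0$. ∎

The last two lemmas use the setting of Appendix D.1.

**Lemma E.5.** *For every $t\le T_0$, $\mathbb E[y_t\hat y_t]\le\mathbb P(E_t)+3/32$.*

*Proof.* Let $t$ lie in phase $j$. Let $\hat y^\circ$ be the prediction obtained when the current input $g_t'$ is reduced modulo 1, with the past unchanged. Since $g_t$ is uniform and independent of $g_t'-g_t$,

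$$\mathbb P(\hat y^\circ\ne\hat y_t)\le\mathbb E\|g_t'-g_t\|_1\le\rho D^{3/2}+\eta\le1/64 .$$

It therefore suffices to prove $\mathbb E[\mathbf 1_{E_t^c}\,y_t\hat y^\circ\mid\mathcal G_t]\le1/16$.

Condition on $\mathcal G_t$. The round has at most $4^b$ possible transcripts $\tau$, and the inputs producing each of them form a rectangle. Hence

$$\hat y^\circ=\sum_\tau c_\tau F_\tau(g_t')G_\tau(g_t),$$

where $|c_\tau|\le1$ and $F_\tau,G_\tau$ are indicator functions on the torus $\mathbb R^D/\mathbb Z^D$. The values $c_\tau$ and the functions $G_\tau$ are fixed, because $\mathcal G_t$ contains the whole past view of agent 2. The functions $F_\tau$ and the event $E_t$ are determined by $(A,(\gamma_i)_{i<t})$, which is independent of $(g_t,\gamma_t,y_t)$.

Let $\psi(s)$ be the conditional mean of $\mathbf 1_{E_t^c}\hat y^\circ$ when $\eta y_t$ is replaced by $s\in\mathbb R$. Then $|\psi|\le1$, and Parseval's identity gives the absolutely convergent series

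$$\psi(s)=\sum_\tau c_\tau\sum_{\omega\in\mathbb Z^D}\mathbb E\Big[\mathbf 1_{E_t^c}\widehat F_\tau(\omega)\,e^{-2\pi^2\rho^2\|A_j\omega\|^2}\,\Big|\,\mathcal G_t\Big]\,\overline{\widehat G_\tau(\omega)}\,e^{2\pi i\omega_1s}.$$

If $|\omega_1|>W$ and $\omega$ is not null, then $\rho^2\|A_j\omega\|^2\ge\Lambda$. Together with (5), this shows for all $\omega$ with $|\omega_1|>W$ that

$$\mathbb E\big[\mathbf 1_{E_t^c}e^{-4\pi^2\rho^2\|A_j\omega\|^2}\mid\mathcal G_t\big]\le2^{1-\Lambda}.$$

By the Cauchy–Schwarz inequality, these frequencies contribute at most

$$2^{(1-\Lambda)/2}\sum_\tau\sum_\omega\mathbb E\big[|\widehat F_\tau(\omega)|^2\mid\mathcal G_t\big]^{1/2}|\widehat G_\tau(\omega)|\overset{(i)}{\le}4^b\,2^{(1-\Lambda)/2}=\frac1{32}$$

in absolute value, where (i) uses Cauchy–Schwarz and Parseval again.

The other frequencies form a trigonometric polynomial in $s$ of degree at most $W$, bounded by $33/32$. Bernstein's inequality yields

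$$\mathbb E[\mathbf 1_{E_t^c}\,y_t\hat y^\circ\mid\mathcal G_t]=\frac{\psi(\eta)-\psi(-\eta)}2\le\frac1{32}+\frac{33}{32}\cdot2\pi W\eta\le\frac1{16}.\qquad∎$$

**Lemma E.6.** *If $c$ is small enough, then $\sum_{t\le T_0}\mathbb P(E_t)\le T_0/4$.*

*Proof.* Call phase $j$ *broken* if $E_t$ occurs in one of its rounds. In that case, let $\omega_j$ be the first null vector in the first such list, normalized to unit length. Call the phase *certified* if, in addition, $|a_{J+j+1}^\top\omega_j|\ge1/2$.

The row $a_{J+j+1}$ is independent of $A_j$ and of the first $j$ phases. So a broken phase is certified with conditional probability at least $1/2$. It thus suffices to show that the expected number of certified phases is at most $J/8$. Since $4q\le J/10$ and $\mathbb P(\|A\|>2\sqrt D)\to0$, this follows for large $D$ from

$$\mathbb P\big(\|A\|\le2\sqrt D\text{ and at least }4q\text{ phases are certified}\big)\le2^{-Jq/6}. \tag{9}$$

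To prove (9), suppose the event occurs. Take certified phases $j_1<\dots<j_{4q}$, and define

$$\Omega=[\omega_{j_1},\dots,\omega_{j_{4q}}],\qquad \Gamma_{il}=a_{J+j_i+1}^\top\omega_{j_l}.$$

We first show that $\Omega$ has many singular values that are not too small. Write $\Gamma=\Gamma'+\Gamma''$, where $\Gamma'$ is lower triangular and $\Gamma''$ is strictly upper triangular.

For $i<l$, the row $a_{J+j_i+1}$ belongs to $A_{j_l}$. Hence each column of $\Gamma''$ has norm at most $\alpha$, and $\sigma_{q+1}(\Gamma'')\le2\alpha$.

Next, $|\det\Gamma'|\ge2^{-4q}$ and $\|\Gamma'\|_F^2\le\|A\|^2\|\Omega\|_F^2\le16qD$. By the AM–GM inequality, the $2q$ largest singular values of $\Gamma'$ have product at most $(8D)^q$. It follows that $\sigma_{2q+1}(\Gamma')\ge(128D)^{-1/2}$. Weyl's inequality now gives

$$\sigma_{q}(\Omega)\ge\frac{\sigma_{q+1}(\Gamma)}{\|A\|}\ge\frac{(128D)^{-1/2}-2\alpha}{2\sqrt D}\ge\frac1{24D}.$$

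On the other hand, $\|A_0\Omega\|_F^2\le4q\alpha^2$, because $A_0$ is a submatrix of every $A_j$.

For a fixed matrix $\Omega$ with $\sigma_q(\Omega)\ge1/(24D)$, the variable $\|A_0\Omega\|_F^2$ stochastically dominates $\chi^2_{Jq}/(24D)^2$. Therefore,

$$\mathbb P\big(\|A_0\Omega\|_F^2\le4q\alpha^2\big)\overset{(i)}{\le}\mathbb P\big(\chi^2_{Jq}\le Jq/50\big)\overset{(ii)}{\le}e^{Jq/100}\,2^{-Jq/2}\le2^{-Jq/3},$$

where (i) uses $J\ge D/5$ and (ii) applies Markov's inequality to $e^{-\chi^2_{Jq}/2}$.

Finally, condition on $(g_t,y_t)_{t\le T_0}$, which is independent of $A$. There are at most $2^{2bT_0}$ transcripts, and each one determines all the lists. So $\Omega$ belongs to a family that does not depend on $A$ and has size at most $2^{2bT_0}(T_02^\Lambda)^{4q}$. The choice of $N$ gives $2bT_0\le Jq/12$. For small $c$, we also have $4q(\Lambda+\log_2T_0)\le Jq/12$. A union bound over this family proves (9). ∎
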